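# What Does Distance Rank Correlation Guarantee About the Decisions of Vector Search?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rotation can raise the distance rank correlation of a sign code from nearly 0 to nearly 1 while raising its rate of flipped comparisons from exactly 0 to $1/3$. We show that this example meets two exact limits for symmetric scores and independently drawn queries and candidates. As Kendall's $\tau$ tends to 1, the largest possible flip rate is $\frac13+(\frac12+o(1))\sqrt{1-\tau}$. For Spearman's $\rho$ it is $\frac13+(1+o(1))\bigl(\frac29(1-\rho)\bigr)^{1/3}$. At the other end, a code that flips nothing must have $\tau\ge0$, and no larger bound holds. This rests on a sharp combinatorial theorem: in every ordering of the edges of a large complete graph, asymptotically at least half of the pairs of disjoint edges are the ends of a monotone three-edge path.

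## 1 Introduction

Low-bit codes are often judged by the rank correlation between quantized and exact distances. A search asks something narrower: which of two candidates is closer to one query? Xiao and Cao (2026) found that the two criteria can move in opposite directions. On Cohere embeddings, a rotation lifted the rank correlation of a two-bit code from 0.747 to 0.907, and it also lifted the rate of flipped nearest-neighbour comparisons from 5.83% to 8.81%. They named this the *rotation paradox*. They also constructed two scores with equal rank correlation whose flip rates differ by a factor of about two.

These examples show that rank correlation does not determine the flip rate. This paper asks how far it constrains it.

If queries and candidates come from unrelated populations, high correlation gives no constraint. On $[0,1]^2$, the scores $q+\theta x$ and $q-\theta x$ have correlation tending to 1 as $\theta\to0$, and they disagree on every comparison. A proximity graph has more structure. Each point serves both as a query and as a candidate, and the score is symmetric. In this setting, Xiao and Cao show that a shared endpoint can at most halve the variance of a comparison error. We determine what the same symmetry implies for orders, through three questions.

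1. **How many comparisons can flip at high correlation?** (Section 3) One third in the limit. We also find the exact second-order term for both standard coefficients (Theorems 1 and 2).
2. **How low can correlation be when nothing flips?** (Section 4) The infimum of Kendall's coefficient is exactly zero. Equivalently, flip rates can approach 1 only when $\tau$ is not bounded below by a positive constant (Theorem 6).
3. **How large can the rotation paradox be?** (Section 5) The sign code of one collection can move from the second extreme to the first under a rotation (Theorem 8).

*Contributions.*

- Sharp asymptotic conversions from distance rank correlation to worst-case flip rate, with no model of the error.
- A sharp density theorem for monotone paths, proved by an inequality on five points that can be checked by hand.
- A realization of both extremes by sign codes of unit vectors.

All results are worst-case statements. They make no claim about a particular embedding.

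## 2 Setting

Rank correlation compares two distances with four different endpoints, whereas a search compares two distances with a common endpoint.

### 2.1 Flips and Rank Correlations

Let $X,Y,Z,W$ be independent points from a standard atomless probability space $(\Omega,\mu)$. An *edge* $xy$ is an unordered pair of points. The exact and quantized dissimilarities $d,\hat d$ are measurable functions of edges. We assume that two different edges among independent points tie with probability zero. Two edges are *discordant* if $d$ and $\hat d$ order them differently. Define

$$\phi=\mathbb P(XY,XZ\text{ discordant}),\qquad \delta=\mathbb P(XY,ZW\text{ discordant}).$$

The *flip rate* is $\phi$, and Kendall's coefficient is $\tau=1-2\delta$.

The *ranks* of an edge $e$ are $U(e)=\mathbb P(d(ZW)\le d(e))$ and $V(e)=\mathbb P(\hat d(ZW)\le\hat d(e))$. For a random edge, each is uniform on $[0,1]$. The *displacement* $|U(e)-V(e)|$ is at most the probability that a random edge is discordant with $e$, as in Diaconis and Graham (1977). With $\rho$ denoting Spearman's coefficient,

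$$\mathbb E|U-V|\le\delta,\qquad \mathbb E(U-V)^2=(1-\rho)/6.\tag{1}$$

The worst-case flip rates, over all $(\Omega,\mu,d,\hat d)$, are

$$\Phi_K(t)=\sup\{\phi:\tau\ge t\},\qquad \Phi_S(t)=\sup\{\phi:\rho\ge t\}.$$

### 2.2 Finite Collections

A collection of $n$ points with a fixed tie-breaking order fits this setting. Split each point into an interval and break the new ties by $x+y$. This changes every statistic by $O(1/n)$. Conversely, large samples reproduce the statistics of a population.

The candidates here are independent. The $k$ nearest neighbours of each point account for only an $O(k/n)$ fraction of all edges, so a global correlation cannot control comparisons restricted to them.

## 3 How Many Comparisons Can Flip at High Correlation?

A triangle contains three comparisons. One of them can flip at almost no cost in rank correlation, but a second cannot.

### 3.1 The One-Third Bound

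**Theorem 1 (One-third bound).** *Every pair $d,\hat d$ satisfies $\phi\le\frac13+2\sqrt{1-\tau}$.*

*Proof.* Let $p$ be the probability that a random triangle has at least two flips. Then $3\phi\le1+2p$. A triangle has at least two flips exactly when its shortest and longest sides under $d$ are discordant. The same holds with $\hat d$ in place of $d$.

Write $e\lhd f$ if $d(e)<d(f)$ and $\hat d(e)>\hat d(f)$. Fix $x,z$. Let $A$ be the set of $y$ such that $xy\lhd yz$ and $xz$ is the middle side of $xyz$ under $d$. Define $B$ in the same way with the middle side under $\hat d$. A triangle has six labellings, so $\mathbb E\mu(A)=\mathbb E\mu(B)=p/6$.

If $y,w\in A$ and $\hat d(wz)<\hat d(yz)$, then

$$d(xy)<d(xz)<d(wz),\qquad \hat d(xy)>\hat d(yz)>\hat d(wz),$$

so $xy\lhd wz$. The same conclusion holds if $y,w\in B$ and $d(yz)<d(wz)$. If $y,w\in A\cap B$, it holds with no further condition, because $xz$ separates the two edges in both orders. Hence, almost surely,

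$$\mathbf 1\{xy\lhd wz\}+\mathbf 1\{xw\lhd yz\}\ge\mathbf 1\{y,w\in A\}+\mathbf 1\{y,w\in B\}.$$

Taking expectations gives $\delta\ge\mathbb E\mu(A)^2+\mathbb E\mu(B)^2\ge p^2/18$. Thus $p\le3\sqrt{1-\tau}$. ∎

### 3.2 Exact Rates

**Theorem 2 (Sharp rates).** *As $t\uparrow1$,*

$$\Phi_K(t)=\frac13+(1+o(1))\frac{\sqrt{1-t}}2,\qquad \Phi_S(t)=\frac13+(1+o(1))\left(\frac{2(1-t)}9\right)^{1/3}.$$

Appendix A proves the upper bounds.

*Construction.* Let $\Omega=[0,1]$, let $w$ be a bounded positive nonincreasing function, and let $h>0$. For $x<y$, call $xy$ *short* if $y-x\le h\,w(y)$, and *long* otherwise. Put

$$d(xy)=y+\theta x,\qquad \hat d(xy)=\begin{cases}y-\theta x,&xy\text{ long},\\ x-\theta y,&xy\text{ short}.\end{cases}$$

We first let $\theta\downarrow0$, so that both orders become lexicographic, and then let $h\downarrow0$.

For $x<y<z$, the exact order is $xy<xz<yz$. If $xz$ is short, then so are the other two sides. The possibilities are therefore as follows.

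| Case | Quantized order | Flips |
|---|---|---|
| $yz$ long | $xy<yz<xz$ | 1 |
| $xz$ short | $xz<xy<yz$ | 1 |
| $xy,yz$ short and $xz$ long | $xy<yz<xz$ | 1 |
| $yz$ short and $xy$ long | $yz<xy<xz$ | 2 |

Integrating over the last case gives

$$\phi=\tfrac13+(2+o(1))\,h\int_0^1y\,w(y)\,dy.$$

Two disjoint edges are discordant only if one is a short edge $xy$ and the larger endpoint of the other lies in $(x,y)$. Given $xy$, this has probability $y^2-x^2\le2y(y-x)$. The short edges that cover any fixed point have mass $O(h^2)$. Consequently,

$$1-\tau\le8h^2\int_0^1y\,w^2\,dy,\qquad 1-\rho\le(16+o(1))\,h^3\int_0^1y^2w^3\,dy.$$

The choice $w=1$ gives $\phi-\frac13\sim h$ and $1-\tau\le4h^2$, which proves the first lower bound. For the second, take $w=\min\{y^{-1/2},M\}$. As $M\to\infty$, both $\int yw$ and $\int y^2w^3$ tend to $2/3$. The resulting lower bound on $(\phi-\frac13)^3/(1-\rho)$ tends to $(4/3)^3/(32/3)=2/9$. ∎

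### 3.3 Nearest-vs-Rest Comparisons

Draw a query and $k\ge2$ independent candidates, and compare the exact nearest candidate with each of the other $k-1$.

**Corollary 3 (Nearest-vs-rest limit).** *As either rank correlation tends to 1, the worst-case expected fraction of these comparisons that flip tends to $k/(2k+2)$.*

The proof is in Appendix A.4. With 32 candidates, almost perfect correlation permits a flip rate of $16/33$.

## 4 How Low Can Correlation Be When Nothing Flips?

Preserving every point's ranking of the others forces Kendall's coefficient to be nonnegative, and it does not force any positive value.

### 4.1 No Flips and Vanishing Correlation

Let $\Omega=(-1,1)$ with the uniform measure. For $|x|<|y|$ and $0<\theta<1$, define

$$u(xy)=\operatorname{sign}(y)(1-|y|),\quad v(xy)=-x,\qquad d=u+\theta v,\quad \hat d=v+\theta u.\tag{2}$$

**Proposition 4 (Zero-correlation example).** *This pair has $\phi=0$, and $\tau,\rho\to0$ as $\theta\downarrow0$.*

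*Proof.* Fix a query $x>0$. Candidates of larger modulus give $v=-x$ and $u<1-x$. Candidates of smaller modulus give $u=1-x$ and $v>-x$. All the points $(u,v)$ therefore lie on a path that runs rightwards to $(1-x,-x)$ and then upwards. Both $d$ and $\hat d$ increase strictly along this path, so nothing flips. For $x<0$ the picture is reflected through the origin.

For a random edge, $u$ and $v$ have continuous laws. Their joint law is invariant under $v\mapsto-v$, so both of their rank correlations vanish. Bounded convergence finishes the proof. ∎

### 4.2 The Monotone-Path Theorem

Call two disjoint edges *linked* if one of the four edges joining them lies between them in the order $d$. Equivalently, they are the ends of a monotone three-edge path.

**Theorem 5 (Half of all pairs are linked).** *For every $d$,*

$$\mathbb P(XY\text{ and }ZW\text{ are linked})\ge\tfrac12,$$

*and the constant is best possible. In particular, every ordering of the edges of $K_n$ links at least a $\frac12-O(1/n)$ fraction of its disjoint pairs.*

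**Theorem 6 (Zero threshold).** *Every pair $d,\hat d$ satisfies*

$$-16\phi\le\tau\le16(1-\phi).$$

*Hence $\inf\{\tau:\phi=0\}=0$. Moreover, $1-t\le\Phi_K(t)\le1-t/16$ for $0\le t<1$.*

Both theorems follow from an inequality on five points. Write $<$ for the order of $d$, and put

$$\alpha(x,y;z)=\mathbf 1\{xz<xy\}-\mathbf 1\{yz<xy\}.$$

Four points form an *early hook* if they can be labelled $x,y,u,z$ so that

$$xy<yu<uz<\{xu,yz\}<xz,$$

where the edges in braces may come in either order. They form a *late hook* if all these inequalities are reversed. The labelling of a hook is unique.

With this labelling, set $\kappa(x,y,u;z)=1$ for an early hook and $-1$ for a late hook. Set $\kappa(y,x,u;z)=-\kappa(x,y,u;z)$, and let $\kappa=0$ otherwise. Finally, put

$$\beta(x,y,u;z)=\alpha(x,y;z)+\kappa(x,y,u;z).$$

**Lemma 7 (Five-point inequality).** *Order the edges of $K_5$ arbitrarily, and let $N$ be the number of unlinked pairs among its 15 disjoint pairs. Then*

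$$2N+\sum_{\{x,y\},\,u}\beta(x,y,u;z)\,\beta(x,y,u;o)\le15.\tag{3}$$

*The sum runs over the 30 choices of an edge $xy$ and a third vertex $u$, and $z,o$ are the other two vertices.*

Appendix B proves the lemma.

*Proof of Theorem 5.* Apply (3) to five independent points. Given $x,y,u$, the two factors in each product are independent and identically distributed. Each product therefore has nonnegative expectation, so $\mathbb EN\le15/2$.

If a linked pair is discordant, one of the two comparisons along its path has flipped. In Proposition 4 nothing flips and $\delta\to1/2$, so the constant cannot be improved. ∎

*Proof of Theorem 6.* Four points contain 3 disjoint pairs of edges and 12 adjacent pairs. Charge each linked discordant pair to a flipped comparison on its path. A flipped comparison of edges $e,g$ can be charged only by the disjoint pairs containing $e$ or $g$. Theorem 5 then gives

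$$3\delta\le\tfrac32+2\cdot12\,\phi,$$

which is $\tau\ge-16\phi$. Replacing $\hat d$ by $-\hat d$ gives the other inequality. Proposition 4 identifies the infimum.

For the lower bound on $\Phi_K$, place the pair $(d,-\hat d)$ from (2) on a subset of mass $m$. Give all other edges larger, tie-free values that agree in the two scores. Then $\phi=m^3$, and $1-\tau\to m^4$ as $\theta\downarrow0$. Hence $\Phi_K(t)\ge(1-t)^{3/4}\ge1-t$. ∎

## 5 How Large Can the Rotation Paradox Be?

The distances in (2) support both extremes, and a sign code can realize each of them. Here $d$ is cosine distance, $\hat d$ is the Hamming distance between coordinate signs, and statistics are taken over distinct points.

**Theorem 8 (Extreme rotation paradox).** *For every $\epsilon>0$ there is a finite collection of unit vectors in some $\mathbb R^D$, with distinct pairwise distances, such that:*

1. *in the original axes, $\phi=0$ and $|\tau|,|\rho|\le\epsilon$;*
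2. *after a suitable rotation, $\phi=\frac13$ and $\tau,\rho\ge1-\epsilon$;*
3. *after a Haar-random rotation, with Hamming ties broken at random, $\mathbb E\phi\ge\frac16-\epsilon$ and $\mathbb E\tau,\mathbb E\rho\ge1-\epsilon$.*

*Proof.* Sample $n$ points from the population of (2). For small $\theta$, the scores $u+\theta v$, $v+\theta u$ and $u-\theta v$ induce three fixed lexicographic orders. The first two agree on all comparisons. By the law of large numbers, we may fix a large sample on which their correlations are within $\epsilon$ of zero.

Two edges tie in $u$ exactly when they share their endpoint of larger modulus. This covers exactly one comparison per triangle, and $u-\theta v$ flips precisely these comparisons. Any order that refines $u$ has correlations $1-O(1/n)$ with $u+\theta v$.

Let $G_\theta$ have unit diagonal and off-diagonal entries $\frac12-\gamma(u+\theta v)$. For small fixed $\gamma>0$, it is close to $(I+\mathbf 1\mathbf 1^\top)/2$. It is therefore positive definite, and its square root has positive entries.

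Every order of the edges is the Hamming order of the rows of some $\pm1$ matrix $B$. Include $m_{ij}$ columns equal to $-1$ exactly in rows $i$ and $j$. Then add columns with a single $-1$ until every row has the same number $m$ of negative entries. The Hamming distances are $2m-2m_{ij}$, and the $m_{ij}$ are arbitrary. All-ones columns pad $B$ to any larger width.

For small $\eta>0$, the rows of

$$\bigl[(G_\theta-\eta^2BB^\top)^{1/2},\ \ \eta B\bigr]$$

have Gram matrix $G_\theta$, and their sign code has the Hamming distances of $B$. Apply this to the orders of $v+\theta u$ and $u-\theta v$ in a common dimension $D>n$. The two collections have the same Gram matrix, so a rotation maps one to the other. This proves parts 1 and 2.

After a Haar rotation, the law of the signs depends only on $G_\theta$ and $D$. First take $\theta=0$. As $D\to\infty$, normalized Hamming distances converge in probability to angles divided by $\pi$. This follows by generating a rotated pair from two Gaussian vectors by Gram–Schmidt and applying the law of large numbers to the hyperplane formula (Charikar, 2002). Fix $D$ so large that the Hamming order refines $u$ with probability close to 1.

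In a comparison tied in $u$, exchanging the candidates preserves the Gram matrix of the triple. Each candidate therefore wins with probability $1/2$. Rotated coordinates are almost surely nonzero, so the law of the signs is continuous at $\theta=0$. A small positive $\theta$ gives part 3. ∎

**Remark 9 (Gaussian scores).** Neither extreme occurs if the values of $d,\hat d$ on $XY$ and $XZ$ are jointly Gaussian. By Sheppard's formula, $\pi\phi$ and $\pi\delta$ are then the angles between $d$ and $\hat d$ for the quadratic forms $\operatorname{Var}(f(XY)-f(XZ))$ and $\operatorname{Var}(f(XY)-f(ZW))$. The second form is between one and two times the first (Xiao and Cao, 2026). When two inner-product norms have ratio in $[m,M]$, the tangents of corresponding half-angles have ratio in $[m/M,M/m]$ (Lin and Sinnamon, 2012, Theorem 2.4). Thus, for $0<\delta<1$,

$$2^{-1/2}\le\frac{\tan(\pi\phi/2)}{\tan(\pi\delta/2)}\le2^{1/2}.$$

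## 6 Related Work

*Decision-level analysis.* Xiao and Cao (2026) supply the rotation paradox, the variance cap and the nearest-vs-rest comparison. Appendix A uses their split of a flip into a close call or a large error, applied to ranks. Sao (2026) computes ranking agreement under random projection in Gaussian models. Our bounds cover all symmetric scores.

*Comparing distance matrices.* Row-wise correlation of proximity matrices was studied by de Vries (1993). Soares et al. (2026) use triplet and quadruplet agreement, the finite versions of $1-\phi$ and $1-\delta$, and express Kendall's coefficient through a weighted sum of the two. Baron and Darling (2019) observe that the distance orders with given neighbour rankings are the linear extensions of a partial order. Theorem 6 and Proposition 4 show that the largest normalized Kendall distance between two such extensions tends to $1/2$. We know of no earlier sharp bounds between $\phi$ and either coefficient.

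*Inequalities between rank statistics.* Exact regions are known for Kendall's $\tau$ against Spearman's $\rho$ (Schreyer et al., 2017), and for $\rho$ against the footrule (Ansari and Rockel, 2026). Those statistics depend only on the joint law of $(U,V)$. The flip rate also depends on which edges share an endpoint.

*Edge-ordered graphs.* Chvátal and Komlós (1971) asked how long a monotone path every ordering of $K_n$ must contain; see Bucić et al. (2020). Theorem 5 instead counts the pairs joined by short paths. Its proof has the sum-of-squares form of Razborov's (2007) flag algebras. Example (2) is a continuum version of the odd–even transposition sorting network (Knuth, 1998). Perturbing a simplex to prescribe a distance order is a standard device (Bilu and Linial, 2005).

## 7 Conclusion

For a symmetric score, near-perfect rank correlation guarantees two thirds of independent ranking comparisons and no more. Preserving every comparison guarantees only a nonnegative Kendall coefficient. A change of axes can move a sign code between these limits.

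*Open directions.* We have not determined $\Phi_K$ or $\Phi_S$ at intermediate correlations, and the constant 16 is not optimized. Proposition 4 shows that Spearman's coefficient can approach zero without flips. Whether it can be negative remains open. Theorem 8 uses high dimension and very small margins, so quantitative versions for limited dimension or margin would also be of interest.

## Appendix A. Proofs for Section 3

Near-ties arise mainly when a point holds many of its edges at nearly the same rank. A second flip in a triangle then requires an edge that moves past two such groups.

### A.1 Owners of Close Calls

**Lemma 10 (Ownership).** *For $0<\varepsilon<1$, one can assign every edge to one endpoint, its owner, and give each point a position $p(x)$ so that the following holds. Put*

$$s(x)=\mu\{y:x\text{ owns }xy\},\qquad r_0(x)=\mu\{y:x\text{ owns }xy,\ |U(xy)-p(x)|\le2\varepsilon\}.$$

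*Then $\mathbb Es^2\le\frac13$. With absolute implied constants, the event $\mathcal C=\{|U(XY)-U(XZ)|\le\varepsilon\}$ satisfies*

$$\mathbb P(\mathcal C)\le\mathbb Es^2-\tfrac12\mathbb E[s(s-r_0)]+O(\varepsilon),\tag{4}$$

$$\mathbb P(\mathcal C,\ X\text{ does not own both edges})=O(\sqrt\varepsilon).\tag{5}$$

*Proof.* At most one vertex of a triangle owns both of its sides, so any assignment has $\mathbb Es^2\le1/3$.

Cover $[0,1]$ by consecutive disjoint intervals $I$ of length $\varepsilon$. Let $I^*$ be the union of $I$ and its neighbours, and put $H_x(I)=\mu\{y:U(xy)\in I^*\}$. Then $\mathbb EH_X(I)\le3\varepsilon$. Assign an edge of rank in $I$ to the endpoint with larger $H(I)$, breaking ties by a fixed order.

Let $o_x(I)$ and $O_x(I)$ be the masses of edges owned by $x$ with rank in $I$ and in $I^*$. Let $n_x(I)$ be the mass of its unowned edges with rank in $I$. The other endpoint $y$ of such an edge has $H_y(I)\ge H_x(I)\ge n_x(I)$. Integrating over $y$ gives $n_x(I)^2\le3\varepsilon$, and so

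$$O_x(I)\le H_x(I)\le O_x(I)+6\sqrt\varepsilon.$$

The probability in (5) is at most $2\,\mathbb E\sum_In_X(I)H_X(I)\le6\sqrt{3\varepsilon}$.

For (4), count the same event from the owner's side. For fixed $y$ and $I$, integrate $H_x(I)$ over those $x$ for which $y$ owns $xy$ and $U(xy)\in I$. The result is at most $\min\{3\varepsilon,o_y(I)H_y(I)\}$. Therefore

$$\mathbb P(\mathcal C)\le\mathbb E\sum_IT_X(I),\qquad T=oO+2\min\{3\varepsilon,oH\}.$$

Let $p(x)$ be the midpoint of an interval maximizing $O_x(I)$. Then $O_x(I)\le r_0(x)$ for all $I$. Now fix $x$.

- If $s<72\sqrt\varepsilon$, then $\sum_IT\le3s(s+6\sqrt\varepsilon)=O(\varepsilon)$.
- Otherwise, an interval with $H\le s/6$ has $T\le os/2$. An interval with $H>s/6$ has $O>s/12$. There are fewer than 36 of these, since $\sum_IO\le3s$, and each has $T\le or_0+6\varepsilon$.

In both cases,

$$\sum_IT\le s\max\{r_0,s/2\}+O(\varepsilon)\le\tfrac12s(s+r_0)+O(\varepsilon).\qquad∎$$

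### A.2 Reduction to Bridges

Set $a=\sqrt\delta$ in the Kendall case and $a=(\mathbb E(U-V)^2)^{1/3}$ in the Spearman case. We may assume $\phi\ge1/3$, so $a>0$. Let $a\to0$, and put

$$\varepsilon=a^{1.01},\qquad L=a^{0.98},\qquad \sigma=L^{1/3}.$$

By (1) and Markov's inequality, in both cases,

$$\mathbb P(|U-V|>\varepsilon/2)=O(L),\qquad \mathbb P(|U-V|>L)=o(a).\tag{6}$$

A flip requires either $\mathcal C$ or a displacement above $\varepsilon/2$. Hence (4) gives

$$\tfrac13-\mathbb Es^2=O(L),\qquad \mathbb E[s(s-r_0)]=O(L).\tag{7}$$

Every edge inside a set $A$ is owned by a point of $A$. This gives the score condition of Landau (1953):

$$\int_As\,d\mu\ge\tfrac12\mu(A)^2,\quad\text{with equality for }A=\Omega.\tag{8}$$

In particular, $\mathbb P(s\le t)\le2t$. With (7), we obtain $\mathbb E(s-r_0)\le2\sigma^2+O(L/\sigma)=O(\sigma^2)$.

*Regular edges.* Call an edge with owner $x$ *settled* if $|U-p(x)|\le2\varepsilon$ and $|U-V|\le\varepsilon/2$. Let $r(x)$ be the mass of settled edges owned by $x$. Then $\mathbb E(s-r)=O(\sigma^2)$.

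Call $x$ a *hub* if $r(x)\ge\sigma$, and call an edge *regular* if it is settled and owned by a hub. A point that is not a hub has $s\le2\sigma$ or $s\le2(s-r)$. Irregular edges therefore have mass $O(\sigma^2)$.

Let $\nu(J)$ be the probability that a random edge is regular and its owner has position in $J$. Since $U$ is uniform, every interval $J$ satisfies

$$\nu(J)=\mathbb E\bigl[2r(X)\mathbf 1\{X\text{ is a hub},\ p(X)\in J\}\bigr]\le|J|+4\varepsilon.\tag{9}$$

Thus the hubs positioned in an interval of length $O(L)$ have mass $O(L/\sigma)=O(\sigma^2)$.

*Negligible triangles.* Consider triangles with at least two flips. By (6), we may discard those having a side of displacement above $L$. In the rest, the shortest and longest sides are discordant, so all three ranks $U$ lie within $2L$ of each other. We discard three more classes.

1. *No side is regular.* Cover $[0,1]$ by half-overlapping intervals of length $4L$. In each, the irregular edges have some mass $m\le4L$ and span triangles of mass at most $m^{3/2}$, by Cauchy–Schwarz. The total is $O(\sigma^2\sqrt L)=O(L^{7/6})$.
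2. *The owner of a regular side is opposite an irregular side.* Given the irregular side, that owner is a hub positioned within $O(L)$ of its rank. The total is $O(\sigma^4)$.
3. *All three vertices own a regular side.* They are hubs with positions within $O(L)$ of each other. The total is $O(\sigma^4)$.

Each total is $o(a)$. In a remaining triangle some side is regular, and the side opposite its owner is regular too. So exactly two vertices $x,y$ own regular sides. If $z$ is the third vertex, then $xz$ and $yz$ are regular and are owned by $x$ and $y$.

By (9), such triangles with $|p(x)-p(y)|\le6\varepsilon$ have mass $O(\varepsilon)=o(a)$. Otherwise, say $p(y)>p(x)+6\varepsilon$. Then $xz$ precedes $yz$ in both orders. The triangle has exactly two flips, and $xy$ moves past both other sides.

Call an edge $xy$ between hubs with $p(y)>p(x)+6\varepsilon$ a *bridge* if the interval between $U(xy)$ and $V(xy)$ contains $[p(x)+3\varepsilon,\,p(y)-3\varepsilon]$. Each remaining triangle consists of a bridge and a regular edge owned by each of its ends. Since $3\phi$ is the expected number of flips in a triangle,

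$$\phi-\tfrac13\le\mathbb E\bigl[\mathbf 1_{\rm bridge}\min\{r(X),r(Y)\}\bigr]+o(a).\tag{10}$$

### A.3 Upper Bounds in Theorem 2

For hubs with $p(x)\le p(y)$, put

$$\ell(xy)=\bigl(\nu[p(x),p(y)]-20\varepsilon\bigr)_+.$$

By (9), the regular edges whose owners are positioned in $(p(x)+6\varepsilon,\,p(y)-6\varepsilon)$ have mass at least $\ell(xy)$. If $xy$ is a bridge, both ranks of each such edge lie between the two ranks of $xy$. The bridge is therefore discordant with all of them, and its displacement is at least $\ell(xy)$.

A bridge with $\ell>0$ has displacement above $6\varepsilon$, so it is irregular. It may therefore be counted in either position of a discordant pair without repetition. Hence

$$\delta\ge2\,\mathbb E[\mathbf 1_{\rm bridge}\,\ell],\qquad \mathbb E(U-V)^2\ge\mathbb E[\mathbf 1_{\rm bridge}\,\ell^2].\tag{11}$$

For $\lambda>0$, let $c(t)=2\lambda t$ in the Kendall case and $c(t)=\lambda t^2$ in the Spearman case. For positive $r,r'$ and $c\ge0$,

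$$\min\{r,r'\}-c\le r'(1-c/r)_+.$$

Fix a hub $x$. On each side of $p(x)$, the positions with $\ell\le t$ have $\nu$-mass at most $t+20\varepsilon$. By the definition of $\nu$,

$$\int_{\rm hubs}r(y)\left(1-\frac{c(\ell(xy))}{r(x)}\right)_+d\mu(y)\le20\varepsilon+\int_0^\infty\left(1-\frac{c(t)}{r(x)}\right)_+dt.\tag{12}$$

*Kendall.* The last integral is $r(x)/(4\lambda)$, and $\mathbb Er\le1/2$. Equations (10)–(12) give

$$\phi-\tfrac13\le\lambda\delta+\frac1{8\lambda}+o(a).$$

With $\lambda=(8\delta)^{-1/2}$, the main term is $\sqrt{\delta/2}=\frac12\sqrt{1-\tau}$.

*Spearman.* The last integral is $\frac23\sqrt{r(x)/\lambda}$. Let $s_*$ be the increasing quantile function of $s$. By (8), $G(t)=\int_0^t(s_*(v)-v)\,dv$ is nonnegative and vanishes at 0 and 1. Integration by parts gives $\int s_*(s_*-t)\,dt=-\int G\,ds_*\le0$. With (7),

$$\int_0^1(t-s_*)^2\,dt\le\tfrac13-\mathbb Es^2=O(L).$$

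Therefore $\mathbb E\sqrt r\le\mathbb E\sqrt s=\frac23+o(1)$, and

$$\phi-\tfrac13\le\lambda a^3+\bigl(\tfrac49+o(1)\bigr)\lambda^{-1/2}+o(a).$$

With $\lambda=(2/9)^{2/3}a^{-2}$, the main term is $(4/3)^{1/3}a=(2(1-\rho)/9)^{1/3}$. All error terms are uniform over $d,\hat d$. ∎

### A.4 Proof of Corollary 3

By (1), $U-V\to0$ in probability. Let $\varepsilon\to0$ slowly in (5). With probability tending to 1, the query owns both edges of every flipped comparison. If it owns $b$ of its $k$ edges, at most $(b-1)_+$ nearest-vs-rest comparisons flip.

Over the $k+1$ sampled points, these counts sum to $\binom{k+1}2$, and at most one of them is zero. Thus $\sum(b-1)_+\le\binom k2$. By exchangeability, the flip fraction is at most

$$\frac{\binom k2}{(k+1)(k-1)}+o(1)=\frac k{2k+2}+o(1).$$

The scores $\max\{x,y\}\pm\theta\min\{x,y\}$ attain this as $\theta\downarrow0$. A query with $b$ smaller candidates ranks those candidates first, and the second score reverses them. ∎

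## Appendix B. Proof of the Five-Point Inequality

We distribute (3) over the five four-point subsets. Only two patterns contribute less than their share, and the other subsets always make up the difference.

### B.1 Four-Point Patterns

For a four-point set $K$, list its six edges in increasing order and give disjoint edges the same letter. This produces one of 15 *words*. The number $N(K)$ of unlinked pairs is the number of letters whose two copies are consecutive. Put

$$S(K)=\sum_{xy}\alpha(x,y;z)\,\alpha(x,y;w),$$

where $z,w$ are the other two points of $K$.

A term is nonzero exactly when two of the four edges adjacent to $xy$ precede it, one ending at $z$ and one at $w$. Then either $xy$ is third and adjacent to the first two edges, or it is fourth and adjacent to the last two. The term is $+1$ if those two edges form a star with $xy$, and $-1$ if they are disjoint. The first three letters differ exactly when the first three or the last three edges form a star, and these cannot both happen. Hence

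$$S=\mathbf 1\{\text{first three letters differ}\}-\mathbf 1\{\text{first two agree}\}-\mathbf 1\{\text{last two agree}\}.$$

The *value* $4-2N(K)-S(K)$ is therefore as follows.

| Value | Words |
|---|---|
| 0 | `aabbcc`, `abbcca` |
| 1 | `aabccb`, `abbacc`, `abccab`, `abccba` |
| 2 | `abaccb` (early hook), `abbcac` (late hook) |
| at least 3 | `aabcbc`, `ababcc`, and the five words with $N=0$ |

### B.2 Weights

Take a hook labelled $x,y,u,z$, and let $o$ be the fifth point. Its *gain* is $-\kappa(x,y,u;z)\alpha(x,y;o)$. For an early hook this equals

$$\mathbf 1\{yo<xy\}-\mathbf 1\{xo<xy\},$$

and for a late hook the inequalities are reversed.

Call the hook *paired* if $\kappa(x,y,u;o)\ne0$ as well. The triangle $xyu$ determines the kind of a hook and the orientation of $xy$. Paired hooks therefore have the same kind, and their $\kappa$ values have product 1. Their gains are zero, because $xy$ is an extreme edge of both.

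Define the *weight* $W(K)$ to be the value of $K$ if $K$ is not a hook, $3/2$ for a paired hook, and $2+\text{gain}$ for an unpaired hook. Expanding $\beta=\alpha+\kappa$ shows that the left side of (3) is $20-\sum_KW(K)$. We must prove

$$\sum_KW(K)\ge5.$$

Every set of nonzero value has weight at least 1. We may thus assume that a *base* $\{1,2,3,4\}$ has word `aabbcc` or `abbcca`. Let $v$ be the fifth point. Weights are invariant under relabelling and under reversal of the order.

### B.3 A Triangle and a Fourth Point

Each of the other four sets consists of $v$ and a base triangle. Label that triangle so that $pq<pr<qr$, and write $P=vp$, $Q=vq$, $R=vr$.

The *row* of the set is the order of $P,Q,R$. Its *signature* has three digits. They count the triangle edges at $p$ that precede $P$, those at $q$ that precede $Q$, and those at $r$ that precede $R$. For example, $pq<pr<R<\{qr,P\}<Q$ has word `abaccb`, row $RPQ$ and signature 221.

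In any word, the triangle uses one copy of each letter. Making these choices in the eight words of value at most 2 gives the following table.

| Row | Value 0 | Value 1 | Early hook | Late hook |
|---|---|---|---|---|
| $PQR$ | | 000, 222, 011, 012, 111, 112 | | |
| $RQP$ | 210 | | | |
| $QPR$ | 212 | 000 | 202 | 211† |
| $PRQ$ | 010 | 222 | 110† | 020 |
| $RPQ$ | | 110, 220 | 221†, 010 | |
| $QRP$ | | 200, 211 | | 100†, 212 |

We use three consequences.

- An unlisted set has weight at least 3.
- Every set in row $PQR$, $RPQ$ or $QRP$ has weight at least 1.
- Let $o$ be the omitted base point. An early hook marked † has gain $\mathbf 1\{po<pq\}-\mathbf 1\{qo<pq\}$. A late hook marked † has gain $\mathbf 1\{ro>qr\}-\mathbf 1\{qo>qr\}$.

Let $s_i\in\{0,1,2,3\}$ count the base edges at $i$ that precede $vi$. The digit at $i$ is $f_i$, $g_i$ or $h_i$, according as the triangle uses the first two, the outer two or the last two base edges at $i$.

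| $s_i$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $f_i$ | 0 | 1 | 2 | 2 |
| $g_i$ | 0 | 1 | 1 | 2 |
| $h_i$ | 0 | 0 | 1 | 2 |

Below, "order $ijkl$" means $vi<vj<vk<vl$. We call the four sets $K_1,\dots,K_4$, identify each with its signature, and write $W_j=W(K_j)$.

### B.4 Base `aabbcc`

Here $\{12,34\}<\{13,24\}<\{14,23\}$.

| | $K_1$ | $K_2$ | $K_3$ | $K_4$ |
|---|---|---|---|---|
| $(p,q,r)$ | $(2,1,4)$ | $(1,2,3)$ | $(4,3,2)$ | $(3,4,1)$ |
| Signature | $f_2g_1h_4$ | $f_1g_2h_3$ | $f_4g_3h_2$ | $f_3g_4h_1$ |

Marked hooks have gain zero, so their weight is 2, or $3/2$ if paired. Double transpositions preserve the base, so we may put $v1$ first. Reversal combined with $2\leftrightarrow4$ also preserves it. These symmetries identify 1234 with 1432, 1243 with 1423, and 1324 with 1342. Three orders remain.

*Order 1234.* The rows are $QPR,PQR,RQP,RPQ$, so $W_2,W_4\ge1$. If $K_3$ is listed, then $s_4\ge2$ and $s_2\le1$, which makes $K_1$ unlisted. Thus $W_1+W_3\ge3$.

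*Order 1243.* The rows are $QPR,PQR,RPQ,RQP$, so $W_2,W_3\ge1$. We may assume that $K_1$ and $K_4$ are listed. Then $K_4=210$ gives $s_3\ge2$ and $s_4\le2$, so $K_1$ is 000 or 211.

- If $K_1=000$, then $s_1=s_2=0$ and $K_2$ is unlisted. The total is at least $1+3+1$.
- If $K_1=211$, then $s_2\ge2$, so $K_3$ is unlisted or equals 221. No two sets are hooks of the same kind, so none is paired. Hence $W_1,W_3\ge2$, and the total is at least 5.

*Order 1324.* The rows are $QPR,PRQ,QRP,RPQ$, so $W_3,W_4\ge1$. Also $W_1+W_2\ge1$, since $K_1=212$ requires $s_1\ge1$ and $K_2=010$ requires $s_1=0$. We may therefore assume that all four sets are listed.

The choice $K_2=222$ would give $s_3=3$ and make $K_3$ unlisted. Every other choice gives $s_2\ge1$ and $s_3\le1$. Then $K_1\ne000$, so $s_4\ge2$. Also $K_4\in\{110,010\}$, so $s_4\le2$. It follows that $K_1=211$, hence $s_1\ge1$ and $K_2=110$. Both are marked, and the total is at least $\frac32+\frac32+1+1$.

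### B.5 Base `abbcca`

Here $12<\{13,24\}<\{14,23\}<34$. By B.4, we may assume that no set has word `aabbcc`. Row $RQP$ then always has weight at least 3.

| | $K_1$ | $K_2$ | $K_3$ | $K_4$ |
|---|---|---|---|---|
| $(p,q,r)$ | $(1,2,3)$ | $(2,1,4)$ | $(1,3,4)$ | $(2,4,3)$ |
| Signature | $f_1g_2f_3$ | $f_2g_1f_4$ | $h_1g_3h_4$ | $h_2g_4h_3$ |

Marked late hooks on $K_1,K_2$ and marked early hooks on $K_3,K_4$ have gain $+1$, and hence weight 3. Call these sets and all unlisted sets *large*.

The base is preserved by reversal combined with $1\to3\to2\to4\to1$. The square of this symmetry is $(12)(34)$, so we may assume $v1<v2$. The twelve resulting orders form six equivalent pairs:

$$1234\sim1243,\quad1324\sim1423,\quad1432\sim3124,$$
$$1342\sim4123,\quad3142\sim4132,\quad3412\sim4312.$$

*Order 1234.* The rows are $PQR,QPR,PQR,PRQ$, so we may assume that $K_2$ and $K_4$ are not large. Then $K_4\in\{010,222,020\}$ gives $s_4\ge1$. Hence $K_2\in\{212,202\}$, so $s_2\ge2$ and $s_1\le2$. This forces $K_4=222$ and $s_3=3$, making $K_3$ unlisted. Thus $W_1+W_3+W_4\ge5$.

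*Order 1324.* The rows are $PRQ,QPR,PQR,RPQ$, so we may assume that $K_1$ and $K_2$ are not large. Then $K_1$ gives $s_2\ge1$, so $K_2\in\{212,202\}$ and $s_4\ge2$. Also $W_1+W_2\ge1$, because $K_1=010$ requires $s_1=0$ and $K_2=212$ requires $s_1\ge1$.

If $K_1=222$, then $s_3\ge2$ and $K_4$ is large. Otherwise $s_3=0$ and $K_3$ is unlisted. In both cases $W_3+W_4\ge4$.

*Order 1432.* The rows are $PRQ,QRP,PRQ,QRP$, so we may assume that $K_1$ and $K_3$ are not large. Then $K_3$ gives $s_3\ge1$, so $K_1=222$ and $s_1\ge2$. This forces $K_3=222$ and $s_1=3$, making $K_2$ unlisted. The total exceeds 5.

*Orders 1342, 3142 and 3412.* In each, $K_4$ is in row $RQP$ and has weight at least 3. Two further sets lie in rows of weight at least 1. They are $K_2,K_3$ for the first order, $K_1,K_2$ for the second, and $K_1,K_3$ for the third.

This proves Lemma 7. ∎

## References

J. Ansari and M. Rockel. The exact Spearman rho-footrule region via optimal transport with applications to finite rankings, mixability, and Chatterjee's rank correlation. arXiv:2608.20176, 2026.

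J. D. Baron and R. W. R. Darling. K-nearest neighbor approximation via the friend-of-a-friend principle. arXiv:1908.07645, 2019.

Y. Bilu and N. Linial. Monotone maps, sphericity and bounded second eigenvalue. *Journal of Combinatorial Theory, Series B*, 95, 2005.

M. Bucić, M. Kwan, A. Pokrovskiy, B. Sudakov, T. Tran, and A. Z. Wagner. Nearly-linear monotone paths in edge-ordered graphs. *Israel Journal of Mathematics*, 238, 2020.

M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

V. Chvátal and J. Komlós. Some combinatorial theorems on monotonicity. *Canadian Mathematical Bulletin*, 14, 1971.

H. de Vries. The rowwise correlation between two proximity matrices and the partial rowwise correlation. *Psychometrika*, 58, 1993.

P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B*, 39, 1977.

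D. E. Knuth. *The Art of Computer Programming*, volume 3, second edition. Addison-Wesley, 1998.

H. G. Landau. On dominance relations and the structure of animal societies III. *Bulletin of Mathematical Biophysics*, 15, 1953.

M. Lin and G. Sinnamon. The generalized Wielandt inequality in inner product spaces. arXiv:1201.6294, 2012.

A. Razborov. Flag algebras. *Journal of Symbolic Logic*, 72, 2007.

P. Sao. Exact limits of random projections for preserving geometry: distance recovery, nearest-neighbor rankings, and covariance shape in Gaussian models. arXiv:2609.02155, 2026.

M. Schreyer, R. Paulin, and W. Trutschnig. On the exact region determined by Kendall's τ and Spearman's ρ. *Journal of the Royal Statistical Society B*, 79, 2017.

D. Soares, P. Gawade, A. Dittadi, and E. Szczurek. Scalable and interpretable representation alignment with ordinal similarity. arXiv:2606.16379, 2026.

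W. Xiao and X. Cao. When does low-bit quantization preserve the decisions of vector search? arXiv:2609.09854, 2026.
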